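# DISCRETE EVENT DYNAMIC PROGRAMMING: UNIFORM CONVERGENCE FROM CONDITIONS ON SINGLE STATES AND SINGLE POLICIES

Claude

*Autonomous unpublished manuscript*

We consider discounted discrete-event dynamic programming on Borel spaces, with simultaneous events and a one-stage cost that is bounded below. The local contraction hypothesis of L'Ecuyer and Haurie [9] is replaced by two qualitative conditions. The first says that there is no state from which time can be held still at bounded cost. The second requires a reference policy whose cost and expected discounted number of events are bounded. It then asks each randomized policy, separately, to keep that number bounded over the states where it is finite and the cost is at most slightly above the reference cost. No compactness or continuity is assumed.

These conditions are necessary and sufficient for the dynamic programming (DP) procedure to converge uniformly, to one bounded limit, from every bounded lower semianalytic function. They imply that the limit is the optimal cost, that convergence is geometric, and that $\epsilon$-optimal policies exist. For time-homogeneous models the first condition can be dropped, provided the policies tested may depend on the clock.

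*Key words.* Dynamic programming, simultaneous events, local contraction, uniform boundedness.

**1. Introduction.** Our purpose is to determine when the contraction mapping theory of Denardo [5] survives the presence of simultaneous events. L'Ecuyer and Haurie [9] gave a sufficient condition, which they called local contraction. It requires one policy with bounded cost and with expected one-stage discount factor $\alpha$ bounded away from one. It also requires $g\ge K_1+K_2\alpha$ for all states and actions, where $g$ is the one-stage cost and $K_1+K_2>0$. They deduced that, on a certain interval of bounded functions, the DP operator has the optimal cost as its only fixed point and its iterates converge uniformly. They also obtained $\epsilon$-optimal policies [9, Propositions 4 and 7(a)].

This hypothesis charges at least $K_1+K_2$ for every instantaneous action. In a maintenance model it excludes a free inspection, or the resale of a component. The economic idea behind it is only that a great many events should be expensive. We show that a qualitative form of this idea is enough, and that it can be tested one state at a time and one policy at a time. The uniform constants, and the boundedness of the optimal cost, then come out as conclusions. The test is also necessary for uniform convergence from all bounded starting functions (Proposition 3).

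The closest later work concerns stochastic shortest path problems, where $1-\alpha$ is a probability of termination. For finitely many states, Bertsekas and Tsitsiklis [3] assume that nonterminating policies have infinite cost. James and Collins [7] carry that theory to Borel spaces, under compactness and continuity assumptions and the further assumption that the optimal cost is bounded below. With infinitely many states, an infinite-cost assumption on nonrandomized policies does not give uniform convergence (Example 2). For nonnegative costs, Bertsekas [1] and Yu and Bertsekas [15] prove pointwise convergence from restricted classes of functions. Pliska [13] takes every policy to be transient. Peng, Stachurski and Yang [11] assume that every policy operator is globally stable and that greedy policies exist. Peng, Stachurski and Yeh [12] obtain geometric rates when one discount operator of spectral radius less than one controls all policies. The last three settings exclude a policy that repeats a costly instantaneous action forever.

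Once a bounded strict subsolution of the optimality equation is available, geometric convergence follows by known methods, such as those of [9] or Du [6]. The new part of this paper is the proof that such a subsolution exists. In its absence we construct a single cheap policy that generates unboundedly many events. The result is analogous in spirit to Datko's theorem [4] for linear systems. The construction borrows three ideas: small mixing steps, from the conservative policy iteration of Kakade and Langford [8]; successive changes of a policy with summable losses, from Ornstein [10]; and the normalization of value functions by their infima, from Schäl [14].

The conditions are stated and illustrated in §2, with measurability left aside. The Borel model is set up in §3, and the main result is proved in §4. In §5 the test is simplified for time-homogeneous models and for models with compactness and continuity in the action.

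**2. The two conditions.** A *Discrete Event Dynamic Programming* (DEDP) model [9] has a state space $X$, an action space $A$, nonempty sets $A(x)$ of admissible actions, a real cost $g(x,a)$, a transition law $Q(\cdot|x,a)$ and a discount function $\beta: X\to(0,1]$. Each $Q(\cdot|x,a)$ is carried by $\{x' : \beta(x')\le\beta(x)\}$. Two successive events are simultaneous when $\beta$ does not change. **Throughout the paper, $g\ge -G$ for some constant $G\ge0$.** Put

$$q(dx'|x,a)=\frac{\beta(x')}{\beta(x)}\,Q(dx'|x,a),\qquad \alpha(x,a)=q(X|x,a)\le 1. \tag{1}$$

A *policy* $\mu$ assigns to each $x$ a probability measure on $A(x)$. It is *nonrandomized* (NR) if all these measures are degenerate. We write $g_\mu(x)$ and $q_\mu(\cdot|x)$ for the averages of $g$ and $q$ under $\mu(\cdot|x)$, and $q_\mu V(x)$ for $\int V(x')\,q_\mu(dx'|x)$. The DP operators are given by

$$H(V)(x,a)=g(x,a)+\int_X V(x')\,q(dx'|x,a),$$

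$$TV(x)=\inf_{a\in A(x)}H(V)(x,a),\qquad T_\mu V=g_\mu+q_\mu V. \tag{2}$$

The operator $T$ is monotone, and $T(V+c)\le TV+c$ for every constant $c\ge0$. The same holds for $T_\mu$. The supremum norm is denoted by $\|\cdot\|$.

A *strategy* is a sequence $\pi=(\mu_0,\mu_1,\dots)$ of policies, and a policy is identified with the strategy that repeats it. Let $x_n,a_n$ be the state and action at stage $n$. Put $\beta_n=\beta(x_n)/\beta(x_0)$ and $c_n=\beta_ng(x_n,a_n)$. With $E_{\pi,x}$ the expectation under $\pi$ from $x_0=x$, define

$$V_\pi^n(x)=\sum_{i<n}E_{\pi,x}(c_i),\qquad N_\pi^n(x)=\sum_{i<n}E_{\pi,x}(\beta_i), \tag{3}$$

$$V_\pi=\limsup_nV_\pi^n,\qquad N_\pi=\lim_nN_\pi^n,\qquad V_*=\inf_\pi V_\pi .$$

Thus $N_\pi$ is the expected discounted number of events. Where it is finite, $E_{\pi,x}\sum c_n^-\le GN_\pi(x)<\infty$, so $V_\pi(x)$ is the ordinary expected total cost. A policy $\mu$ is *optimal* if $V_\mu=V_*$, and *$\epsilon$-optimal* if $V_\mu\le V_*+\epsilon$.

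Call a policy $\mu$ *tame* if $g_\mu$ and $N_\mu$ are bounded. The model is *locally contracting* in the sense of [9] if some policy has $g_\mu$ bounded and $\|q_\mu1\|<1$, which makes it tame, and if

$$g\ge K_1+K_2\alpha\quad\text{for some constants with } K_1+K_2>0. \tag{4}$$

In place of this hypothesis we use two conditions. Call a state $x$ *stalling* if there are NR policies $\nu_1,\nu_2,\dots$ and a real number $M$ such that, for every $n$,

$$\lim_{j\to\infty}E_{\nu_j,x}(\beta_n)=1\qquad\text{and}\qquad\limsup_{j\to\infty}V^n_{\nu_j}(x)\le M. \tag{5}$$

From such a state, any number of almost simultaneous events can be had for a fixed price.

*Condition A.* No state is stalling.

*Condition B.* There are a tame policy $\tilde\mu$ and an $\epsilon>0$ such that, for each policy $\mu$, the function $N_\mu$ is bounded on

$$X_\mu=\{x : N_\mu(x)<\infty,\ V_\mu(x)\le V_{\tilde\mu}(x)+\epsilon\}. \tag{6}$$

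Condition A asks for no uniformity in the state. In Condition B the bound may depend on $\mu$ in any way, and states where $N_\mu=\infty$ are not tested.

Our examples share the following frame. There are states $z_1,z_2,\dots$ with $\beta(z_i)=2^{-i}$, and the only action at $z_i$ leads to $z_{i+1}$ at no cost. Every other state has $\beta=1$ and offers a free action, *stop*, which leads to $z_1$. The policy that always stops is tame.

Suppose first that there are two other states. Let one pass from the first to the second at cost $-1$ (a sale), and back at cost $2$ (a purchase). Then (4) fails, whereas Conditions A and B hold. The next two examples show that neither condition can be omitted.

*Example 1.* There is one other state $s$. For each integer $k\ge1$, an action returns to $s$ at cost $1/k$. Condition B holds because each $N_\mu$ takes at most two values. However, $s$ is stalling, and $T^n(-1)(s)=-1$ for all $n$, although $V_*=0$.

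*Example 2.* The other states are $k=1,2,\dots$. Besides stopping, one may return from $k$ to $k$ at cost $1/k$. Condition A holds and $V_*=0$. At each state an NR policy has either $N_\mu=2$ or $N_\mu=V_\mu=\infty$, so every NR policy passes the test in Condition B. Yet $T^n(-1)(k)\le-1+n/k$, and convergence is not uniform. The failure is detected by the policy that stops at $k$ with probability $k^{-1/2}$, for which $V_\mu(k)\le k^{-1/2}$ and $N_\mu(k)\ge k^{1/2}$. Randomized policies must therefore be tested.

**3. The general DEDP model.** We adopt the framework of [9, §3]. The spaces $X$ and $A$ are Borel, the set $\Gamma=\{(x,a):a\in A(x)\}$ is analytic, $g$ is lower semianalytic on $\Gamma$, and $\beta$ and $Q$ are Borel measurable. Policies are universally measurable stochastic kernels. Let $\mathcal B$ be the set of bounded lower semianalytic functions on $X$.

We use the following facts from [2, Lemma 7.30 and Propositions 7.46–7.50].

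- Lower semianalytic functions are universally measurable. They are preserved by sums, by multiplication by nonnegative Borel functions, and by countable infima and suprema, hence by pointwise limits. In particular $\mathcal B$ is complete in the supremum norm.
- If $V$ is lower semianalytic and bounded below, so are $H(V)$ and $TV$. The operators $T_\mu$ preserve universal measurability.
- Let $f$ be lower semianalytic and bounded below on an analytic subset of $X\times A$, and let $\delta>0$. There is a universally measurable selector, defined on the projection of that subset, which minimizes $f(x,\cdot)$ to within $\delta$, and exactly wherever the infimum is attained. We call this the *selection theorem*.

If $\sigma$ is tame, then $q_\sigma^n1\le\|N_\sigma\|/n$, the function $V_\sigma$ is bounded, $T_\sigma V_\sigma=V_\sigma$ and $N_\sigma=1+q_\sigma N_\sigma$. For such a $\sigma$, a bounded universally measurable $U$ and a constant $\theta\ge0$, iteration shows that

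$$T_\sigma U\le U+\theta\quad\text{implies}\quad V_\sigma\le U+\theta N_\sigma . \tag{7}$$

The existence of a tame policy also ensures that $T$ maps $\mathcal B$ into itself.

A *potential* is a function $W\in\mathcal B$ such that

$$TW\ge W+\kappa\quad\text{for some constant }\kappa>0. \tag{8}$$

Inequality (4) says that the constant $-K_2$ is a potential, with $\kappa=K_1+K_2$. Any potential makes the model regular in the sense of [9], as we now show.

LEMMA 1. *Let $W$ satisfy* (8). *For every strategy $\pi=(\mu_0,\mu_1,\dots)$ and every $n$,*

$$T_{\mu_0}\cdots T_{\mu_{n-1}}W\ge W+\kappa N_\pi^n, \tag{9}$$

$$V_\pi^n\ge\kappa N_\pi^n-2\|W\|. \tag{10}$$

*Moreover, from every initial state $x$, the sum $C=\sum c_n$ exists almost surely in $(-\infty,\infty]$, its expectation is well defined, and $E_{\pi,x}(C)=\lim_nV_\pi^n(x)=V_\pi(x)$.*

PROOF. Iterating $T_{\mu_i}W\ge W+\kappa$ gives (9). The left side of (9) at $x$ equals $V_\pi^n(x)+E_{\pi,x}[\beta_nW(x_n)]$, which gives (10).

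The last assertion is clear if $N_\pi(x)<\infty$. Suppose $N_\pi(x)=\infty$, so that $V^n_\pi(x)\to\infty$ by (10). Let $w=\|W\|+1$ and

$$d_i=\beta_{i+1}W(x_{i+1})-\beta_i\int_XW(x')\,q(dx'|x_i,a_i).$$

Given the history up to $(x_i,a_i)$, the variable $d_i$ has mean zero, and $|d_i|\le2w\beta_i$. Take $s=\kappa/(4w^2)$. By Hoeffding's lemma, the conditional mean of $e^{-sd_i}$ is at most $e^{2s^2w^2\beta_i^2}\le e^{s\kappa\beta_i/2}$. The maximal inequality for nonnegative supermartingales then shows that

$$\xi=\sup_{n\ge0}\Big[-\sum_{i<n}(d_i+\kappa\beta_i/2)\Big]$$

exceeds $u>0$ with probability at most $e^{-su}$. Hence $\xi$ is integrable. By (8),

$$\sum_{i<n}c_i\ \ge\ -2w+\sum_{i<n}(\kappa\beta_i+d_i)\ \ge\ -2w-\xi+\frac\kappa2\sum_{i<n}\beta_i .$$

Thus $C=\infty$ almost surely where $\sum\beta_i=\infty$. Elsewhere $\sum c_i^-<\infty$, so $C$ exists. The same inequality shows that $C^-$ is integrable and that $E_{\pi,x}(C)=\infty$. ■

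**4. Contraction properties.** We begin with the consequence of having a potential. The argument is that of [9, Lemmas 2 and 3], with $W$ in place of a constant.

LEMMA 2. *Let $\tilde\mu$ be tame and let $W$ satisfy* (8). *For $r\ge0$, put*

$$\mathcal B(r)=\{V\in\mathcal B: W-r\le V\le V_{\tilde\mu}+r\},\qquad \eta(r)=\frac{\|V_{\tilde\mu}-W\|+2r}{\kappa}.$$

*Then $\mathcal B(r)$ is nonempty, complete and mapped into itself by $T$. For $V_1,V_2\in\mathcal B(r)$ and $n\ge1$,*

$$\|T^nV_2-T^nV_1\|\le\frac{\eta(r)}n\,\|V_2-V_1\|. \tag{11}$$

PROOF. By (9), $W+\kappa\le V_{\tilde\mu}$, so the closed set $\mathcal B(r)$ contains $W$. It is invariant because $W-r$ also satisfies (8) and $T_{\tilde\mu}(V_{\tilde\mu}+r)\le V_{\tilde\mu}+r$.

Let $\delta>0$. Applying the selection theorem $n$ times, we find a strategy $\pi$ with

$$T_{\mu_0}\cdots T_{\mu_{n-1}}V_1\le T^nV_1+\delta\le V_{\tilde\mu}+r+\delta .$$

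By (9) for $W-r$, the left side at $x$ is at least $W(x)-r+\kappa nE_{\pi,x}(\beta_n)$. Hence $E_{\pi,x}(\beta_n)\le(\eta(r)+\delta/\kappa)/n$. Using the same strategy with terminal cost $V_2$ gives

$$T^nV_2(x)\le T^nV_1(x)+\delta+E_{\pi,x}(\beta_n)\|V_2-V_1\|.$$

Let $\delta\to0$ and exchange $V_1$ and $V_2$. ■

The sets $\mathcal B(r)$ increase with $r$, and every bounded subset of $\mathcal B$ lies in one of them. Here is the main result.

PROPOSITION 3. *In a DEDP model with $g$ bounded below, the following are equivalent:*

(i) *Conditions A and B hold;*

(ii) *there exist a tame policy and a potential;*

(iii) *there is a bounded function to which $T^nV$ converges uniformly for every constant $V$.*

*When they hold, the model is regular as in Lemma* 1, *and:*

(a) *$V_*$ belongs to $\mathcal B$ and is the only fixed point of $T$ in $\mathcal B$;*

(b) *for $V\in\mathcal B$, $TV\le V$ implies $V_*\le V$, and $TV\ge V$ implies $V_*\ge V$;*

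(c) *$T^nV\to V_*$ uniformly and geometrically for every $V\in\mathcal B$: if $V\in\mathcal B(r)$ and $n_0=\lceil2\eta(r)\rceil$, then*

$$\|T^nV-V_*\|\le2^{-\lfloor n/n_0\rfloor}\|V-V_*\|;$$

(d) *a policy $\mu$ is optimal if and only if $T_\mu V_*=V_*$, and also if and only if $V_\mu\in\mathcal B$ and $TV_\mu=V_\mu$;*

(e) *for every $\epsilon>0$ there is a tame NR $\epsilon$-optimal policy.*

The substance is the implication from (i) to (ii), which rests on three lemmas. If there is no potential, the first lemma produces arbitrarily deep functions that some policy almost preserves. Under Condition A, the regions near their infima eventually avoid each given state.

LEMMA 4. *Suppose that there is a tame policy $\tilde\mu$ but no potential. Then for each $j\ge1$ there are a function $y_j\in\mathcal B$ and an NR policy $\nu_j$ such that*

$$y_j\le0,\qquad m_j:=\|y_j\|\ge j,\qquad T_{\nu_j}y_j\le y_j+2/j\ \text{ on }\{y_j<0\}. \tag{12}$$

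*They can be chosen so that $h_j=y_j+m_j$ tends to infinity at every state that is not stalling.*

PROOF. Fix $j$. Define $u_0=0$ and $u_{n+1}=\min(0,Tu_n-1/j)$. This is a nonincreasing sequence in $\mathcal B$. If it were uniformly bounded, its limit $u$ would lie in $\mathcal B$. Bounded convergence would give $u(x)\le H(u)(x,a)-1/j$ on $\Gamma$, making $u$ a potential.

So $\|u_n\|\ge j$ for some $n\ge1$, and we take $y_j=u_n$. On $\{y_j<0\}$ we have $Ty_j\le Tu_{n-1}=y_j+1/j$. Choose an NR policy with $T_{\nu_j}y_j\le Ty_j+1/j$ everywhere. This proves (12).

Let $\gamma=\|g_{\tilde\mu}\|$. Where $y_j=0$, we have $Ty_j\le\gamma$ and $h_j=m_j\ge j$. Since $h_j\ge0$, it follows that $T_{\nu_j}y_j\le y_j+(2+\gamma h_j)/j$ on all of $X$. Equivalently,

$$g_{\nu_j}+q_{\nu_j}h_j+m_j(1-q_{\nu_j}1)\le h_j+(2+\gamma h_j)/j. \tag{13}$$

Suppose that $h_j(x)\le M$ along a subsequence, and restrict $j$ to it. Put $e_{j,i}=q_{\nu_j}^ih_j(x)\ge0$. By (13), $e_{j,i+1}\le(1+\gamma)e_{j,i}+2+G$. For each $i$, the numbers $e_{j,i}$ are therefore bounded in $j$. Apply $q^i_{\nu_j}$ to (13) and sum over $i<n$:

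$$V_{\nu_j}^n(x)+m_j\big(1-E_{\nu_j,x}(\beta_n)\big)\le M+\frac1j\sum_{i<n}(2+\gamma e_{j,i}).$$

For fixed $n$ the right side tends to $M$. Since $V^n_{\nu_j}\ge-nG$ and $m_j\to\infty$, both parts of (5) follow, so $x$ is stalling. ■

The second lemma uses one deep function to increase the number of events of a tame policy by a controlled amount. It does so at almost no extra cost from any state.

LEMMA 5. *Let $\sigma$ be tame, $L\ge\|N_\sigma\|$ and $0<\theta\le1/L$. Let $b\ge0$ be such that $V_\tau\ge-b$ for every tame $\tau$ with $\|N_\tau\|\le L$; one may always take $b=GL$. Let $Y\le0$ be bounded and universally measurable, and put $D=\{Y<0\}$. Suppose that, for some policy $\nu$,*

$$T_\nu Y\le Y+\theta/2\ \text{ on }D,\qquad\inf Y<-(b+1+\|V_\sigma\|). \tag{14}$$

*Then there is a tame policy $\sigma'$, equal to $\sigma$ outside $D$, such that*

$$L<\|N_{\sigma'}\|\le2L,\qquad V_{\sigma'}\le V_\sigma+2L\theta. \tag{15}$$

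PROOF. By (14), $g_\nu$ is bounded on $D$. Let $s=1/(2L)\le1/2$. Start from $\tau_0=\sigma$ and $U_0=V_\sigma-\theta N_\sigma$. Given $\tau_n$ and $U_n$, let

$$F_n=\{x\in D:T_\nu U_n(x)<U_n(x)+\theta\}.$$

Leave $\tau_n$ and $U_n$ unchanged outside $F_n$. On $F_n$, set

$$\tau_{n+1}=(1-s)\tau_n+s\nu,\qquad U_{n+1}=(1-s)U_n+s(T_\nu U_n-\theta).$$

All these objects are universally measurable, each $U_n$ and each $g_{\tau_n}$ is bounded, and $U_{n+1}\le U_n$. We claim that

$$T_{\tau_n}U_n\le U_n+\theta. \tag{16}$$

Equality holds for $n=0$. If (16) holds for $n$, then on $F_n$ and on its complement alike,

$$T_{\tau_{n+1}}U_{n+1}\le T_{\tau_{n+1}}U_n\le U_{n+1}+\theta .$$

This proves the claim. Next, if $\|N_{\tau_n}\|\le L$, then

$$q_{\tau_{n+1}}N_{\tau_n}\le q_{\tau_n}N_{\tau_n}+sL=N_{\tau_n}-\tfrac12,$$

and iteration gives $N_{\tau_{n+1}}\le2N_{\tau_n}\le2L$. So if $\|N_{\tau_n}\|>L$ for some $n$, the first such $\tau_n$ is tame, and it satisfies (15) by (7), (16) and $U_n\le V_\sigma$.

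It remains to rule out that $\|N_{\tau_n}\|\le L$ for all $n$. In that case (7) and (16) give $U_n\ge V_{\tau_n}-\theta N_{\tau_n}\ge-b-1$. Hence $U_n$ decreases to a function $U$ with $-b-1\le U\le V_\sigma$. On $D$,

$$U_n-U_{n+1}=s\,(U_n+\theta-T_\nu U_n)^+ .$$

Bounded convergence therefore yields $T_\nu U\ge U+\theta$ on $D$.

Consider the bounded function $Z=Y-U+\|V_\sigma\|$. It is nonnegative outside $D$. On $D$ it satisfies $Z\ge q_\nu Z+\theta/2$, by (14) and $q_\nu1\le1$. If $\zeta=\inf Z$ were negative, we would have $Z\ge\min(0,\zeta+\theta/2)>\zeta$ everywhere, which is absurd. Thus $Z\ge0$ and $Y\ge-(b+1+\|V_\sigma\|)$, contrary to (14). ■

The third lemma makes infinitely many such changes. Each is placed where it hardly disturbs the earlier ones.

LEMMA 6. *Let $\tilde\mu$ be tame and $\epsilon>0$. Suppose that bounded universally measurable functions $y_j$ and policies $\nu_j$ satisfy* (12), *and that $h_j=y_j+m_j\to\infty$ pointwise. Then there is a policy $\mu$ such that $N_\mu$ is unbounded on the set $X_\mu$ in* (6).

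PROOF. We may assume $\epsilon\le1$. Starting from $\sigma_0=\tilde\mu$, we construct tame policies $\sigma_k$, sets $D_k$ and states $\bar x_k$ for $k\ge1$. Write $q_k$ for $q_{\sigma_k}$. At step $k$, put

$$L_k=k+\|N_{\sigma_{k-1}}\|,\qquad\theta_k=\frac{\epsilon\,2^{-k-1}}{L_k},\qquad R_k=b_k+2+\|V_{\sigma_{k-1}}\|,$$

where $b_k$ is any admissible value of $b$ in Lemma 5 for $L=L_k$.

For each $x$, the measure $\sum_{n\ge0}q_{k-1}^n(\cdot|x)$ is finite. The mass it gives to $\{h_j<R_k\}$ thus tends to zero as $j\to\infty$. Choose $j=j_k\ge\max(k,R_k,4/\theta_k)$ so large that $D_k=\{h_j<R_k\}$ satisfies

$$\sum_{n\ge0}q_{k-1}^n(D_k|x)\le\frac{2^{-k}}{4L_k} \tag{17}$$

for $x=\bar x_1,\dots,\bar x_{k-1}$.

Let $Y=\min(0,h_j-R_k)$. Then $\{Y<0\}=D_k$, and $\inf Y=-R_k$ because $\inf h_j=0$. Since $m_j\ge R_k$, we have $D_k\subseteq\{y_j<0\}$. On $D_k$, by (12),

$$T_{\nu_j}Y\le T_{\nu_j}(y_j+m_j-R_k)\le y_j+2/j+m_j-R_k\le Y+\theta_k/2 .$$

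Lemma 5 now gives a tame $\sigma_k$, equal to $\sigma_{k-1}$ outside $D_k$, with

$$L_k<\|N_{\sigma_k}\|\le2L_k,\qquad V_{\sigma_k}\le V_{\sigma_{k-1}}+\epsilon2^{-k}. \tag{18}$$

Pick $\bar x_k$ with $N_{\sigma_k}(\bar x_k)>L_k$. This completes step $k$. By (18), $V_{\sigma_k}\le V_{\tilde\mu}+\epsilon$ for all $k$.

Let $X'$ be the universally measurable set of states that lie in only finitely many $D_k$. For $x\in X'$ the sequence $\sigma_k(\cdot|x)$ is eventually constant. Define $\mu(\cdot|x)$ to be its final value, and set $\mu=\tilde\mu$ outside $X'$. This is a policy. We claim that *if a state $x$ satisfies* (17) *for all $k>i$, then*

$$|N_\mu(x)-N_{\sigma_i}(x)|\le2^{-i},\qquad V_\mu(x)\le V_{\tilde\mu}(x)+\epsilon. \tag{19}$$

Applied to $\bar x_i$, the claim gives $\bar x_i\in X_\mu$ and $N_\mu(\bar x_i)\ge i$, which proves the lemma.

To prove the claim, let $\lambda_k^n=q_k^n(\cdot|x)$, and write $\|\cdot\|_1$ for the total variation norm. We have

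$$\lambda_k^n-\lambda_{k-1}^n=\sum_{l<n}\lambda_{k-1}^l\,(q_k-q_{k-1})\,q_k^{\,n-1-l}.$$

The kernel $q_k-q_{k-1}$ vanishes at states outside $D_k$, and has total variation at most $2$ at states in $D_k$. Summing over $n$ and using (17) and (18), we obtain for $k>i$

$$\sum_n\|\lambda_k^n-\lambda_{k-1}^n\|_1\le2\|N_{\sigma_k}\|\sum_l\lambda_{k-1}^l(D_k)\le2^{-k}.$$

Hence there are measures $\lambda^n$ with

$$\sum_n\|\lambda^n-\lambda_k^n\|_1\le2^{-k}\qquad(k\ge i). \tag{20}$$

The measure $\lambda=\sum_n\lambda^n$ is finite. By (17) and (20), $\lambda(D_k)\le2^{-k}+2^{1-k}$ for $k>i$. By the Borel–Cantelli lemma, $\lambda$ is carried by $X'$.

It follows from dominated convergence that $\|\lambda^nq_k-\lambda^nq_\mu\|_1\to0$ for each $n$. Passing to the limit in $\lambda_k^{n+1}=\lambda_k^nq_k$ gives $\lambda^{n+1}=\lambda^nq_\mu$. Thus $\lambda^n=q_\mu^n(\cdot|x)$, and the first part of (19) follows from (20).

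Finally, let $\lambda_k=\sum_n\lambda_k^n$. Then $\lambda_k\to\lambda$ in total variation, and $g_{\sigma_k}\to g_\mu$ on $X'$. Since $g\ge-G$, for every constant $c>0$,

$$\int\min(g_\mu,c)\,d\lambda=\lim_k\int\min(g_{\sigma_k},c)\,d\lambda_k\le\liminf_kV_{\sigma_k}(x)\le V_{\tilde\mu}(x)+\epsilon .$$

As $c\to\infty$, the left side tends to $V_\mu(x)$. ■

PROOF OF PROPOSITION 3. *(i) implies (ii).* Condition B supplies a tame policy. If there were no potential, Lemma 4 and Condition A would give the hypotheses of Lemma 6, whose conclusion contradicts Condition B.

*(ii) implies (i).* By (10), $\kappa N_\mu\le V_\mu+2\|W\|$. So Condition B holds, for any tame $\tilde\mu$ and any $\epsilon$. At a stalling state, (5) and (10) would give $\kappa n-2\|W\|\le M$ for every $n$, which is impossible.

*(ii) implies (a)–(e), and hence (iii).* By Lemma 2, $T^{n_0}$ contracts $\mathcal B(r)$ with factor $1/2$. So $T$ has exactly one fixed point in $\mathcal B(r)$. These sets are nested and cover $\mathcal B$, so $T$ has exactly one fixed point $\hat V$ in $\mathcal B$. As $T$ is nonexpansive, (c) holds with $\hat V$ in place of $V_*$.

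Let $\pi$ be a strategy. If $N_\pi(x)=\infty$, then $V_\pi(x)=\infty$ by (10). Otherwise $E_{\pi,x}(\beta_n)\to0$, and $T_{\mu_0}\cdots T_{\mu_{n-1}}\hat V\ge\hat V$ gives $V_\pi(x)\ge\hat V(x)$. Thus $V_*\ge\hat V$.

Now let $0\le\theta\le\kappa/2$, and let a policy $\mu$ satisfy $T_\mu\hat V\le\hat V+\theta$. Then $g_\mu$ is bounded and $V_\mu^n\le2\|\hat V\|+\theta N_\mu^n$. Together with (10), this gives

$$N_\mu\le K:=4(\|\hat V\|+\|W\|)/\kappa .$$

So $\mu$ is tame, and $V_\mu\le\hat V+\theta K$ by (7). For every $\theta\in(0,\kappa/2]$, the selection theorem provides an NR policy of this kind. Hence $V_*=\hat V$, and (a), (c) and (e) are proved. Part (b) follows from (c) and monotonicity.

The case $\theta=0$ shows that $T_\mu V_*=V_*$ implies optimality. Conversely, let $\mu$ be optimal. Then $N_\mu$ is bounded by (10), and $g_\mu\le V_\mu+GN_\mu$. So $\mu$ is tame and $T_\mu V_*=T_\mu V_\mu=V_*$. The other equivalence in (d) follows from (a).

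*(iii) implies (ii).* Let $V_\infty$ be the common limit and $c=\|V_\infty\|+2$. For some $n\ge1$,

$$T^n(-c)\ge-c+1,\qquad T^n(c)\le c-1 .$$

Since $T^{n-1}(c)\ge-nG$, we have $T(0)\le T^n(c)+nG$. Hence $T$ maps $\mathcal B$ into itself. Define two members of $\mathcal B$ by

$$W=\max_{0\le i<n}\big(T^i(-c)-i/n\big),\qquad U=\min_{0\le i<n}\big(T^i(c)+i/n\big).$$

Then

$$TW\ge\max_{1\le i\le n}\big(T^i(-c)-i/n\big)+1/n\ge W+1/n,$$

so $W$ is a potential. In the same way $TU\le U-1/n$. Select a policy $\mu$ with $T_\mu U\le U$. Then $V_\mu^l\le2\|U\|$ for all $l$. The case $l=1$ bounds $g_\mu$, and (10) bounds $N_\mu$. Thus $\mu$ is tame. ■

One consequence is that Condition B turns pointwise convergence into geometric convergence.

COROLLARY 7. *Assume Condition B. If $T^nV$ converges pointwise to the same real-valued function for every constant $V$, then* (a)–(e) *of Proposition* 3 *hold. In particular the limit is bounded, and the convergence is uniform and geometric.*

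PROOF. At a stalling state, (5) gives $T^n(-r)(x)\le M-r$ for all $n$ and all $r>0$. This is incompatible with a common finite limit, so Condition A holds. ■

Conditions A and B establish that a geometric rate exists. They do not give its numerical value, which in part (c) is expressed through a potential.

**5. Simpler tests for special models.** The following condition looks only at policies whose cost is bounded above on the whole state space. It is in the style of the assumptions in [3, 7], but it includes randomized policies.

*Condition C.* There is a tame policy, and $N_\mu$ is bounded for every policy $\mu$ for which $V_\mu$ is bounded above.

By (10), Condition C is necessary for (i)–(iii). It is also sufficient in the Markov renewal setting. Call the model *time-homogeneous* if $X=S\times[0,\infty)$ and $\beta(s,t)=e^{-\rho t}$ with $\rho>0$, and if $A(s,t)$, $g((s,t),a)$ and the law of $(s',t'-t)$ under $Q(\cdot|(s,t),a)$ do not depend on $t$. Policies, being defined on $X$, may depend on the clock $t$.

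PROPOSITION 8. *In a time-homogeneous model with $g$ bounded below, statements* (i)–(iii) *of Proposition* 3 *are equivalent to Condition B alone, and also to Condition C alone.*

PROOF. Suppose that there is a tame $\tilde\mu$ but no potential, and let $\epsilon>0$. The functions $y_j$ constructed in Lemma 4 do not depend on $t$. Replace them by $y_j1_{\{t\ge j\}}$. This leaves $m_j$ unchanged, and it preserves (12) because the clock never decreases. Now $h_j=m_j$ on $\{t<j\}$, so $h_j\to\infty$ pointwise and Lemma 6 applies. Hence Condition B fails.

In the construction of Lemma 6 we now have $D_k\subseteq\{t\ge j_k\}$. Conditioning on the first stage at which the clock is at least $j_k$ gives

$$\sum_nq_{k-1}^n\big(D_k|(s,t)\big)\le e^{-\rho(j_k-t)}\|N_{\sigma_{k-1}}\| .$$

We can therefore choose $j_k$ so large that (17) also holds at all states with $t\le k$. Then (19) applies to every state, for a suitable $i$. The resulting policy has $V_\mu\le V_{\tilde\mu}+\epsilon$ on all of $X$, while $N_\mu$ is unbounded. Hence Condition C fails as well. ■

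We turn to compactness. Call the model *semicontinuous in the action* if, for each $x$, the sets $\{a\in A(x):g(x,a)\le r\}$ are compact for all real $r$, and $q(E|x,\cdot)$ is continuous on $A(x)$ for every Borel set $E$. No continuity in $x$ is required. Models with finite sets $A(x)$ qualify.

PROPOSITION 9. *Let the model be semicontinuous in the action, with $g$ bounded below.*

(a) *In Proposition* 3, *Condition A may be replaced by the following weaker requirement: there are no NR policy $\nu$ and state $x$ such that $\sup_nV^n_\nu(x)<\infty$ and all events from $x$ under $\nu$ are almost surely simultaneous.*

(b) *Statements* (i)–(iii) *hold if and only if Condition C holds and $V_*$ is bounded below.*

PROOF. Only sufficiency needs proof. Suppose that there is a tame $\tilde\mu$ but no potential. Take $h_j$ and $\nu_j$ from the proof of Lemma 4. The function $h=\liminf_jh_j$ is nonnegative and lower semianalytic. We first find an NR policy $\nu$ such that

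$$q_\nu1=1\quad\text{and}\quad T_\nu h\le h\qquad\text{on }\{h<\infty\}. \tag{21}$$

The continuity assumption makes $\int f\,dq(\cdot|x,a)$ continuous in $a$ for every bounded Borel $f$. The same is true for bounded universally measurable $f$. Indeed, along a convergent sequence of actions, $f$ agrees with one Borel function almost everywhere for all the countably many measures involved.

Let $h(x)<\infty$, and pass to a subsequence on which $h_j(x)\to h(x)$. By (13), the actions $a_j=\nu_j(x)$ lie in a compact level set of $g(x,\cdot)$, and $\alpha(x,a_j)\to1$. A further subsequence converges to some $a\in A(x)$ with $\alpha(x,a)=1$.

Put $f_l=\min(l,\inf_{j\ge l}h_j)$, the infimum being over the full sequence. By (13) and the lower semicontinuity of $g(x,\cdot)$, we have $H(f_l)(x,a)\le h(x)$. Since $f_l\uparrow h$, it follows that $H(h)(x,a)\le h(x)$.

The function $H(h)(x,\cdot)$ is lower semicontinuous and at least $g(x,\cdot)$, so its level sets are compact. It therefore attains its minimum over the relatively closed set $\{a\in A(x):\alpha(x,a)=1\}$. The selection theorem, applied on the analytic set $\Gamma\cap\{\alpha=1\}$, gives (21). Outside $\{h<\infty\}$ we let $\nu=\nu_1$.

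(a) Suppose $h(x)<\infty$. By (21), the process started at $x$ under $\nu$ remains in $\{h<\infty\}$. It has $\beta_n=1$ almost surely and $V_\nu^n(x)\le h(x)$ for all $n$. The stated requirement thus forces $h\equiv\infty$, and Lemma 6 then contradicts Condition B.

(b) Assume Condition C and $V_*\ge-b$, with $b\ge0$. For $c>0$, let $\tau$ equal $\nu$ on $\{h-c<V_{\tilde\mu}\}$ and $\tilde\mu$ elsewhere. By (21), the bounded function $U=\min(h-c,V_{\tilde\mu})$ satisfies $T_\tau U\le U$. Hence $V_\tau^n\le2\|U\|$ for all $n$, and Condition C makes $\tau$ tame. By (7),

$$-b\le V_\tau\le U\le h-c .$$

Since $c$ is arbitrary, $h\equiv\infty$.

Carry out the construction of Lemma 6 with $\epsilon=1$ and $b_k=b$. Since $-b\le V_{\sigma_k}\le V_{\tilde\mu}+1$, the norms $\|V_{\sigma_k}\|$ have a common bound $K$, and the numbers $R_k$ are bounded. As $h_{j_k}\to\infty$, each state lies in only finitely many $D_k$.

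Thus $\sigma_k(\cdot|x)=\mu(\cdot|x)$ eventually, for every $x$. By induction on $n$ and dominated convergence, $q_k^n(\cdot|x)\to q_\mu^n(\cdot|x)$ in total variation. Also $\|g_{\sigma_k}\|\le2K$. Consequently, for every $n$,

$$V_\mu^n=\lim_kV^n_{\sigma_k}=\lim_k\big(V_{\sigma_k}-q_k^nV_{\sigma_k}\big)\le2K .$$

But $N_\mu$ is unbounded, which contradicts Condition C. ■

Example 1 satisfies Condition C and has $V_*=0$, so semicontinuity in the action cannot be removed from part (b). The lower bound on $V_*$ cannot be removed either, as the last example shows. It also explains why Condition B tests each policy on part of the state space.

*Example 3.* In the frame of §2, let the other states be $0,1,2,\dots$, each with a second action, *go*. From $k\ge1$, this action costs $1/3$ and leads to $k-1$ or $k+1$ with probabilities $2/3$ and $1/3$. From $0$, it costs $-1$ and leads to $1$. Its cost is always the expected decrease of the state. The policy that stops exactly on $\{k\ge L\}$ therefore has cost $k-L$ at each $k\le L$, and so $V_*(k)=-\infty$.

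Nevertheless Condition C holds. Suppose first that $\mu$ stops with positive probability at some state $k$. Excursions from $0$ have finite mean length, and each has the same positive probability of ending in a stop. So $N_\mu(0)$ and $V_\mu(0)$ are finite. Let $u(k)$ be the expected number of moves from $k$ before stopping or reaching $0$. Then

$$V_\mu(k)\ge u(k)/3-|V_\mu(0)|,\qquad N_\mu(k)\le u(k)+2+N_\mu(0).$$

Hence $N_\mu$ is bounded whenever $V_\mu$ is bounded above.

Suppose instead that $\mu$ never stops. Then $V_\mu^n(k)=k-E_{\mu,k}(x_n)$. The conditional mean of $x_{n+1}^2-x_n^2$ is $1-2x_n/3$, which implies $\liminf_nE_{\mu,k}(x_n)\le3/2$. Thus $V_\mu(k)\ge k-3/2$, and $V_\mu$ is not bounded above.
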